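\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{cite}
\usepackage{subcaption}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\para}[1]{\vspace*{.1cm}\noindent\textbf{#1.}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\grule}[3]{#1\leftrightarrow #2\ \textsf{ if }\ #3}
\newcommand{\gatefig}[2]{%
\begin{tikzpicture}[scale=.38]
\fill[gray!55] (-4.5,-2.5) rectangle (4.5,2.5);
\fill[white] (-3.5,-.5) rectangle (3.5,.5);
\fill[white] (-1.5,0) rectangle (-.5,2.5);
\fill[white] (.5,0) rectangle (1.5,2.5);
\fill[white] (-.5,-2.5) rectangle (.5,0);
\draw[gray,very thin,shift={(.5,.5)}] (-5,-3) grid (4,2);
\node at (#1) {\scriptsize\textbf{R}};
\node at (#2) {\scriptsize\textbf{G}};
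\foreach \k in {-3,-1,0,1,3} \node at (\k,-3.1) {\tiny $\k$};
\end{tikzpicture}}

\begin{document}

\title{A One-Gadget Proof that Ricochet Robots is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the known theorem that relocation in Ricochet Robots, with fixed obstacles and any number of $1\times1$ robots, is PSPACE-complete. The reduction starts from the definition of PSPACE. Its only gadget is a row of seven open locations, and one formula specifies all of the wiring. The board is connected, and the same board shows that reconfiguration is PSPACE-complete.
\end{abstract}

\section{Introduction}

Ricochet Robots is played with unit-square robots on a grid with fixed obstacles. In one move, a single robot slides north, east, south or west until an obstacle or another robot stops it. The \emph{relocation} problem asks whether some sequence of moves leaves a designated robot on a designated location.

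Hartline and Libeskind-Hadas~\cite{HLH} proved this problem PSPACE-complete in 2003, as a variant of Lunar Lockout, by simulating Turing machines. Holzer and Schwoon~\cite{HS} reduced the intersection problem for finite automata to Atomix, a puzzle with the same moves and a different goal. Masseport, Darties, Giroudeau and Lartigau~\cite{MDGL} gave another PSPACE-completeness proof for Ricochet Robots, and Hesterberg and Kopinsky~\cite{HK} proved W[SAT]-hardness in the number of robots. The work closest to ours is by Balanza-Martinez, Cantu, Schweller and Wylie~\cite{BCSW}, who simplified the 2003 proof by starting from Kozen's Finite Function Generation problem~\cite{Kozen}.

The puzzle is also one of the \emph{tilt} models, namely the one in which robots are addressed individually and slide maximally. When a signal moves all robots at once, relocation is again PSPACE-complete, both for unit steps~\cite{Unit} and for maximal slides~\cite{Full}, in the latter case even on boards without holes~\cite{FFRS}.

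The main burden in a reduction to Ricochet Robots is that the player may move any robot at any time, so every unintended move has to be accounted for. We make this step short in two ways. First, robots can meet only in pairs, and only in a straight corridor of length seven, which we call a \emph{gate}. A one-line invariant controls what they can do there. Second, we make no attempt to keep the computation moving forward. The player may undo steps of the simulated machine, which is harmless because the machine is deterministic. Hardness then follows without appeal to any earlier hardness result, and no step of the argument depends on a picture. Table~\ref{tab:compare} compares the proof with that of~\cite{BCSW}.

Several ingredients are borrowed. A passage that one robot can cross only by stopping against another appears in the catalyst chamber of~\cite{HS} and in the lock of~\cite{BCSW}. The rules in Section~\ref{s:rules} are a reversible form of the simulation of Turing machines by immediate observation Petri nets, due to Esparza, Raskin and Weil-Kennedy~\cite{ERW}; our encoding is essentially the variant of Jan\v{c}ar and Val\r{u}\v{s}ek~\cite{JV}. That a deterministic computation may safely be run in both directions is a classical observation, used for space-bounded machines by Lewis and Papadimitriou~\cite{LP}. Our contribution is the gate, its invariant, and the layout.

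\begin{table}[t]
\centering\small
\def\arraystretch{1.3}
\begin{tabular}{|l|p{5.8cm}|p{5.2cm}|}\hline
 & \textbf{Balanza-Martinez et al.~\cite{BCSW}} & \textbf{This paper}\\ \hline
Starting point & Finite Function Generation & Definition of PSPACE\\ \hline
Components & Function selector, function enforcer, lock selector, lock, goal & Gates, joined by wires with three bends\\ \hline
Where robots meet & Locks that grow with the instance & Seven locations in a row\\ \hline
Unintended moves & Paths traced in diagrams & One invariant (Lemma~\ref{lem:proper})\\ \hline
Reconfiguration & A second goal gadget & The same board\\ \hline
\end{tabular}
\caption{Two proofs that Ricochet Robots with fixed obstacles is PSPACE-complete.}
\label{tab:compare}
\end{table}

\section{Model Preliminaries}

\para{Board} A \emph{board} is a rectangle of lattice points, called \emph{locations}, each marked \emph{open} or \emph{blocked}. The blocked locations form the fixed polyominoes. The board is \emph{connected} if its open locations are connected under horizontal and vertical adjacency.

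\para{Configurations} A \emph{configuration} puts labeled $1\times1$ \emph{robots} on distinct open locations.

\para{Tilts} A \emph{tilt} chooses one robot and a direction in $\{N,E,S,W\}$. The robot advances in that direction for as long as the next location is open and unoccupied. We disregard tilts that move nothing. We write $C\to_* C'$ if some sequence of tilts turns $C$ into $C'$. A robot \emph{stands} on the locations that it occupies between tilts, and not on those that it merely slides over.

\para{Relocation and Reconfiguration} In both problems the input includes a board and a configuration $C$. \emph{Relocation} asks whether a given robot stands on a given location in some $C'$ with $C\to_* C'$. \emph{Reconfiguration} asks whether $C\to_* C'$ for a given $C'$.

\para{Turing Machines} Fix a language in PSPACE and a deterministic one-tape machine $M$ that decides it. On input $w$, the machine starts on tape cell $1$ and stays within cells $1,\dots,s$, where $s\ge|w|$ is a polynomial in $|w|$. We may assume that $M$ accepts by erasing the tape, returning to cell $1$, and entering a state $q_\acc$ that has no transitions. A \emph{snapshot} consists of a state, a head position in $\{1,\dots,s\}$, and the contents of the $s$ cells. Let $\sigma_0$ be the initial snapshot, and let $\sigma_\acc$ be the accepting snapshot just described. An \emph{instruction} is a tuple $\tau=(q,i,a,q',i',a')$ with $1\le i,i'\le s$ such that $M$, reading $a$ on cell $i$ in state $q$, writes $a'$, enters $q'$ and moves to cell $i'$. There are $O(s)$ instructions, and at most one applies to any snapshot.

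\section{Complexity of Ricochet Robots}

We first express the computation of $M$ on $w$ by rules that each involve two robots. We then build a board with one gate per rule.

\subsection{A Framework of Guarded Rules}\label{s:rules}

There is one \emph{head robot}, and one \emph{tape robot} for each cell $i\in\{1,\dots,s\}$. Each robot owns a set of abstract \emph{places}. The head robot owns a place $\langle q,i\rangle$ for each state $q$ and cell $i$, and a place $\tau$ for each instruction $\tau$. Tape robot $i$ owns a place $[i,a]$ for each tape symbol $a$. A \emph{marking} assigns to every robot one of its own places. We identify snapshots with the markings in which the head robot is at a place of the form $\langle q,i\rangle$.

A \emph{rule} has the form $\grule{p}{p'}{g}$. Here $p$ and $p'$ belong to one robot, the \emph{runner} of the rule, and $g$ belongs to another, its \emph{guard}. While the guard is at $g$, the rule allows the runner to change from $p$ to $p'$ or from $p'$ to $p$. Each instruction $\tau=(q,i,a,q',i',a')$ contributes three rules:
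\begin{gather}
\grule{\langle q,i\rangle}{\tau}{[i,a]},\label{r:read}\\
\grule{[i,a]}{[i,a']}{\tau},\label{r:write}\\
\grule{\tau}{\langle q',i'\rangle}{[i,a']}.\label{r:move}
\end{gather}

\begin{lemma}\label{lem:rules}
If $M$ accepts $w$, then the rules lead from $\sigma_0$ to $\sigma_\acc$. If the rules lead from $\sigma_0$ to any snapshot with state $q_\acc$, then $M$ accepts $w$.
\end{lemma}

\begin{proof}
Applying \eqref{r:read}, \eqref{r:write} and \eqref{r:move} in turn, each from left to right, executes $\tau$. This proves the first claim.

For the second, call a snapshot \emph{good} if zero or more instructions take it to state $q_\acc$. If an instruction takes $\sigma$ to $\sigma'$, then $\sigma$ is good exactly when $\sigma'$ is, because $\sigma$ is not in state $q_\acc$ and has no other successor.

Consider two successive snapshots in a sequence of rule applications. Between them, the head robot enters one place $\tau=(q,i,a,q',i',a')$ and later leaves it. Meanwhile only rule \eqref{r:write} of $\tau$ can move a tape robot, so the two snapshots agree on all cells other than $i$. The head robot enters and leaves by \eqref{r:read} or \eqref{r:move}. Hence each of the two snapshots uses either the places $\langle q,i\rangle$ and $[i,a]$, or the places $\langle q',i'\rangle$ and $[i,a']$. So they are equal, or $\tau$ takes one of them to the other. In either case both are good or neither is. The last snapshot of the sequence is good, so $\sigma_0$ is good and $M$ accepts $w$.
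\end{proof}

Every rule involves the head robot and one tape robot. We also want every place to occur in a rule. If a place $p$ does not, we add a rule $\grule{p}{p}{g}$, choosing $g$ so that this rule too involves the head robot and a tape robot. Such a rule never changes a marking. Number the rules $1,\dots,m$, where $m=O(s)$, and put $L=8m$.

\subsection{Relocation and Reconfiguration are PSPACE-Complete}

The board is the rectangle $[-2L,2L]\times[-3L,3L]$, and we call the row $y=0$ its \emph{axis}. A location is open exactly when it belongs to one of the gates or wires defined below.

\subsubsection{Gate Gadget}

Let rule $k$ be $\grule{p}{p'}{g}$. Its \emph{gate} consists of the seven locations $(8k+j,0)$ with $-3\le j\le3$, and we call $j$ the \emph{offset}. The three middle locations are \emph{ports}:
\[
\text{offset $-1$ is a port of $p$,}\qquad
\text{offset $0$ is a port of $g$,}\qquad
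\text{offset $1$ is a port of $p'$.}
\]
Thus the runner owns the two outer ports and the guard owns the middle one. Figure~\ref{fig:gate} shows the intended use.

\begin{figure}[t]
\centering
\begin{subfigure}[b]{.24\textwidth}\centering\gatefig{-1,0}{0,-2}\caption{Runner enters}\end{subfigure}
\begin{subfigure}[b]{.24\textwidth}\centering\gatefig{3,0}{0,-2}\caption{Runner tilts $E$}\end{subfigure}
\begin{subfigure}[b]{.24\textwidth}\centering\gatefig{3,0}{0,0}\caption{Guard enters}\end{subfigure}
\begin{subfigure}[b]{.24\textwidth}\centering\gatefig{1,0}{0,0}\caption{Runner tilts $W$}\end{subfigure}
\caption{A gate and its three stems, drawn shortened. Grey locations are blocked. The runner R changes ports by stopping against the guard G.}
\label{fig:gate}
\end{figure}

\subsubsection{Wires}

We name each port by its $x$-coordinate. Order the ports of each place cyclically, and let $x^+$ be the successor of $x$ (possibly $x$ itself). Put $\varepsilon=1$ if the head robot owns $x$, and $\varepsilon=-1$ otherwise. The \emph{wire} of $x$ consists of the four straight \emph{legs} of the path
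\begin{equation}\label{eq:wire}
(x,0)\ \to\ \bigl(x,\varepsilon(L+x)\bigr)\ \to\ \bigl(-x,\varepsilon(L+x)\bigr)\ \to\ (-x,\varepsilon x)\ \to\ (x^+,\varepsilon x).
\end{equation}
These five points are its \emph{nodes}. The wire and its nodes belong to the same place as $x$, and to that place's owner. The first leg is the \emph{stem} of $x$, and the second node is the \emph{tip} of $x$. All ports satisfy $7\le x\le L+1$, so $0<x<L+x^+$ and the wire of $x$ ends on the stem of $x^+$ (Figure~\ref{fig:wires}). This completes the board.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=.6cm,y=.4cm]
\draw[dotted] (-5,0) -- (6,0) node[right] {\small axis};
\draw[line width=4pt,gray!60] (1.3,0) -- (2.7,0);
\draw[line width=4pt,gray!60] (3.3,0) -- (4.7,0);
\draw[thick] (2,0) -- (2,7) -- (-2,7) -- (-2,2) -- (4,2);
\draw[thick,dashed] (4,0) -- (4,9) -- (-4,9) -- (-4,4) -- (2,4);
\foreach \px/\py in {2/0,2/7,-2/7,-2/2,4/2,4/0,4/9,-4/9,-4/4,2/4}
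  \fill (\px,\py) circle (2.2pt);
\node at (2,-.8) {\small $x$};
\node at (4,-.8) {\small $z$};
\node[above] at (2,7) {\small tip of $x$};
\node[right] at (4,9) {\small tip of $z$};
\end{tikzpicture}
\caption{The wires of a place of the head robot with two ports $x$ and $z$, not to scale. Dots are nodes and grey bars are gates. The wires of tape robots lie below the axis.}
\label{fig:wires}
\end{figure}

\begin{lemma}\label{lem:board}
(a) Every tilt runs along a single gate or a single leg. (b) A node of one place lies on no wire of another place. (c) The board is connected.
\end{lemma}

\begin{proof}
The wire of $x$ uses the columns $\pm x$ and the rows $\varepsilon x$ and $\varepsilon(L+x)$. The runner and guard of a gate have opposite values of $\varepsilon$, so ports with the same $\varepsilon$ differ by at least $2$. Together with $7\le x\le L+1$, this shows that each leg has its own row or column, that the columns used on either side of the axis are at least $2$ apart, and that the used rows, including the axis, are at least $2$ apart.

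(a) Take two adjacent open locations. If both are on the axis, they lie in one gate, since the locations $(8k+4,0)$ are blocked. Otherwise, of two horizontal neighbors one is in a column not used on that side, and of two vertical neighbors one is in an unused row. That location is interior to a horizontal or vertical leg, respectively, and this leg contains both. So the maximal straight runs of two or more open locations are exactly the gates and the legs.

(b) A leg through a node is the horizontal leg of its row or the vertical leg of its column. For the nodes in \eqref{eq:wire}, any such leg belongs to the wire of $x$ or of $x^+$.

(c) If $x<z$ are ports with the same $\varepsilon$, their wires meet at $(-x,\varepsilon z)$. Every gate meets a wire on each side of the axis.
\end{proof}

\subsubsection{Robots on the Board}

Call a configuration \emph{proper} if it satisfies two conditions.
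\begin{enumerate}[label=(P\arabic*),leftmargin=*,itemsep=2pt]
\item Every robot stands on one of its own nodes, or in a gate of which it is the runner or the guard.
\item In each gate, the guard is not at offset $\pm1$ and the runner is not at offset $0$. If the runner is at offset $\pm2$, then the guard is beside it at offset $\pm3$.
\end{enumerate}

\begin{lemma}\label{lem:proper}
The following hold in a proper configuration.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item A robot standing on a wire of a place $p$ owns $p$ and stands on a node of $p$. Hence a tilt along a leg meets no other robot, and goes from one node to another node of the same place.
\item Every tilt yields a proper configuration.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the robot is off the axis, it is on one of its own nodes by (P1). If it is on the axis, it is on a port, which is one of its own nodes by (P1) and (P2). By Lemma~\ref{lem:board}(b), this node belongs to $p$.

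(b) By Lemma~\ref{lem:board}(a), the tilt runs along a leg or a gate. A tilt along a leg ends on a node of the moving robot, and can enter or leave a gate only at a port of that robot. It therefore preserves (P1) and (P2).

A tilt along a gate preserves (P1). Only the runner and the guard can be in the gate, so the moving robot stops at offset $\pm3$ or beside the other one.
\begin{itemize}[itemsep=2pt]
\item Suppose the runner moves. The guard is not at $\pm1$. So the runner cannot stop at $0$, and it can stop at $\pm2$ only beside the guard at $\pm3$.
\item Suppose the guard moves. The runner is not at $\pm2$, since otherwise the guard would be wedged at the end of the gate and unable to move. The runner is not at $0$ either. So the guard cannot stop at $\pm1$.
\end{itemize}
In both cases (P2) still holds.
\end{proof}

The \emph{home} of a place is the tip of its leftmost port. For a marking $\mu$, let $C(\mu)$ be the configuration in which every robot stands on the home of its place. It is proper, so every configuration reachable from it is proper. The next two lemmas show that tilts can carry out every rule, and that they can change places in no other way.

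\begin{lemma}\label{lem:complete}
If a rule turns $\mu$ into $\mu'$, then $C(\mu)\to_* C(\mu')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:proper}, tilts along legs are never obstructed. The sequence $\langle W,S,E,N\rangle$ above the axis, or $\langle W,N,E,S\rangle$ below it, takes a robot from the tip of $x$ to the tip of $x^+$. So a robot can travel between any two tips of one place.

Let the rule be $\grule{p}{p'}{g}$, applied from $p$ to $p'$. The other direction is symmetric. Bring the runner and the guard to the tips of the ports at offsets $-1$ and $0$ of this rule's gate. The runner follows its stem into the gate and tilts east to offset $3$. The guard follows its stem to offset $0$. The runner tilts west and stops at offset $1$, a port of $p'$. Both robots now leave along the stems on which they stand and travel to the homes of $p'$ and $g$.
\end{proof}

\begin{lemma}\label{lem:sound}
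Along any sequence of tilts from $C(\sigma_0)$, assign to each robot the place of the node on which it most recently stood. This is a marking, and each tilt either leaves it unchanged or changes it by a rule.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:proper}, a robot never stands on another robot's node, and tilts along legs do not change its place. Consider a tilt along the gate of a rule $\grule{p}{p'}{g}$. A robot enters this gate by stopping on one of its own ports, and these are the only nodes on which it can stand until it leaves. So whenever the guard is in the gate its place is $g$, and whenever the runner is in the gate its place is $p$ or $p'$.

The marking can therefore change only if the runner stops on a port and thereby switches between $p$ and $p'$. A port is not an end of the gate, so the guard must have stopped the runner. Then the guard is in the gate, its place is $g$, and the rule permits the change.
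\end{proof}

\subsubsection{Relocation Goal}

The initial configuration is $C(\sigma_0)$. The goal is to bring the head robot to the home $t$ of the place $\langle q_\acc,1\rangle$.

\begin{lemma}\label{lem:hard}
Relocation is PSPACE-hard, even on connected boards.
\end{lemma}

\begin{proof}
The instance has $s+1$ robots on a connected $O(s)\times O(s)$ board, and it is computable from $w$ in polynomial time. If $M$ accepts $w$, then $C(\sigma_0)\to_* C(\sigma_\acc)$ by Lemmas~\ref{lem:rules} and~\ref{lem:complete}, so the head robot can reach $t$. Conversely, if the head robot reaches $t$, then by Lemma~\ref{lem:sound} the rules lead from $\sigma_0$ to a snapshot with state $q_\acc$. By Lemma~\ref{lem:rules}, $M$ accepts $w$.
\end{proof}

\begin{lemma}\label{lem:member}
Relocation and reconfiguration are in PSPACE.
\end{lemma}

\begin{proof}
A nondeterministic machine can guess the tilts one at a time, storing only the current configuration, and accept when the goal is met. This takes polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ by Savitch's theorem~\cite{Savitch}.
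\end{proof}

Lemmas~\ref{lem:hard} and~\ref{lem:member} together give the main theorem.

\begin{theorem}\label{thm:main}
The relocation problem for Ricochet Robots with fixed polyomino obstacles and $1\times1$ robots is PSPACE-complete, even on connected boards.
\end{theorem}

\subsubsection{Reconfiguration Goal}

\begin{corollary}
The reconfiguration problem for Ricochet Robots with fixed polyomino obstacles and $1\times1$ robots is PSPACE-complete, even on connected boards.
\end{corollary}

\begin{proof}
On the same board, ask whether $C(\sigma_0)\to_* C(\sigma_\acc)$. The head robot stands on $t$ in $C(\sigma_\acc)$, so the proof of Lemma~\ref{lem:hard} shows that this holds exactly when $M$ accepts $w$. Membership is Lemma~\ref{lem:member}.
\end{proof}

\section{Conclusion}

One gate of seven locations, wired by formula~\eqref{eq:wire}, is enough to make relocation and reconfiguration PSPACE-complete on connected boards with fixed obstacles. By Lemma~\ref{lem:proper}, only the head robot can ever stand on $t$, so both reductions remain valid when the robots are indistinguishable. No open location lies on the edge of the board, so it also does not matter whether that edge stops a robot. The construction does rely on fixed obstacles, and its wires enclose many holes. Can an equally small gadget give hardness on boards without holes?

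\begin{thebibliography}{99}

\bibitem{BCSW}
J.~Balanza-Martinez, A.~A. Cantu, R.~Schweller, and T.~Wylie, \emph{A simple proof that Ricochet Robots is PSPACE-complete}, arXiv:2402.11440, 2024.

\bibitem{Full}
J.~Balanza-Martinez et al., \emph{Hierarchical shape construction and complexity for slidable polyominoes under uniform external forces}, Proc. ACM--SIAM Symposium on Discrete Algorithms (SODA), 2020.

\bibitem{Unit}
D.~Caballero, A.~A. Cantu, T.~Gomez, A.~Luchsinger, R.~Schweller, and T.~Wylie, \emph{Relocating units in robot swarms with uniform control signals is PSPACE-complete}, Proc. Canadian Conference on Computational Geometry (CCCG), 2020.

\bibitem{ERW}
J.~Esparza, M.~Raskin, and C.~Weil-Kennedy, \emph{Parameterized analysis of immediate observation Petri nets}, Proc. Petri Nets, 2019; arXiv:1902.03025.

\bibitem{FFRS}
S.~P. Fekete, J.~Friemel, J.-M. Reinhardt, and C.~Scheffer, \emph{Reconfiguration of externally controlled particles in simple, constructible domains}, arXiv:2611.37557, 2026.

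\bibitem{HLH}
J.~R. Hartline and R.~Libeskind-Hadas, \emph{The computational complexity of motion planning}, SIAM Review \textbf{45} (2003), 543--557.

\bibitem{HK}
A.~Hesterberg and J.~Kopinsky, \emph{The parameterized complexity of Ricochet Robots}, Journal of Information Processing \textbf{25} (2017), 716--723.

\bibitem{HS}
M.~Holzer and S.~Schwoon, \emph{Assembling molecules in ATOMIX is hard}, Theoretical Computer Science \textbf{313} (2004), 447--462.

\bibitem{JV}
P.~Jan\v{c}ar and J.~Val\r{u}\v{s}ek, \emph{Structural liveness of immediate observation Petri nets}, arXiv:2112.15524.

\bibitem{Kozen}
D.~Kozen, \emph{Lower bounds for natural proof systems}, Proc. 18th Symposium on Foundations of Computer Science (FOCS), 1977, 254--266.

\bibitem{LP}
H.~R. Lewis and C.~H. Papadimitriou, \emph{Symmetric space-bounded computation}, Theoretical Computer Science \textbf{19} (1982), 161--187.

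\bibitem{MDGL}
S.~Masseport, B.~Darties, R.~Giroudeau, and J.~Lartigau, \emph{Ricochet Robots game: complexity analysis}, technical report, HAL hal-02191102, 2019.

\bibitem{Savitch}
W.~J. Savitch, \emph{Relationships between nondeterministic and deterministic tape complexities}, Journal of Computer and System Sciences \textbf{4} (1970), 177--192.

\end{thebibliography}

\end{document}
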